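# A SHORT PROOF OF LINEAR CONVERGENCE FOR DISTRIBUTED GRADIENT DESCENT-ASCENT WITH GRADIENT TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short, self-contained proof of a theorem of Qureshi and Khan: their distributed method **GT-GDA** converges linearly on strongly concave-convex saddle-point problems over weight-balanced networks. Once the gradient trackers are scaled by the square root of the step-size, the whole algorithm becomes one slightly perturbed consensus iteration. The theorem then follows from a single scalar inequality. The proof keeps the original assumptions, allows a wider range of step-size ratios, and also applies when the coupling matrices are never exchanged. A separate example shows that some relation between the two step-sizes is necessary.

***Index Terms*—** Distributed saddle-point problems, gradient tracking, Lyapunov functions

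## 1. INTRODUCTION AND RELATED WORK

Regression, constrained optimization, and policy evaluation all lead to min-max problems in which the two variables interact bilinearly. When the data is spread over a network, no node knows the global gradients. Qureshi and Khan [1, 2] proposed **GT-GDA**, which estimates these gradients by gradient tracking [3, 4]. They showed that it converges linearly even if the cost is merely convex in the minimizing variable.

Their analysis uses the optimality gaps of Du and Hu [5], one of which involves a convex conjugate, together with four network errors. These six quantities obey a $6\times 6$ system of inequalities with a state-dependent forcing term, for which [1] refers to [2]. Stability is then deduced from perturbation theory for a repeated eigenvalue. We know of no other proof for **GT-GDA**.

Two other lines of work are close to ours. In the centralized case, Dirren et al. [6, App. D.1] showed that the saddle-point operator is strongly monotone in a weighted inner product. Quadratic forms with a primal-dual cross term appear earlier in Qu and Li [7]. Our Lemma 1 is a version of this idea that is uniform in the two step-sizes. For networks, adding Lyapunov functions for the optimization and consensus dynamics is the singular perturbation approach, developed in general by Carnevale et al. [8]. That framework requires a parametrized equilibrium of the consensus dynamics and a general stability theorem.

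The main contributions are: (i) a scaling that merges all network errors, including those in the coupling matrices, into one quantity with a one-line recursion; (ii) a resulting proof of [1, Theorem 1] that needs no conjugate function, matrix of error bounds, forcing term, equilibrium map, or perturbation theorem; and (iii) an example showing that the two step-sizes cannot be chosen independently. The only theorems quoted in the convergence proof are those of Perron–Frobenius and Banach.

Section 2 states the problem, and Section 3 recalls the algorithm. Section 4 proves the theorem. Section 5 gives the example, which the proof does not use, and Section 6 concludes.

## 2. PROBLEM FORMULATION

Node $i\in\{1,\dots,n\}$ holds the cost $f_i(\mathbf x,\mathbf y):=g_i(\mathbf x)+\langle\mathbf y,P_i\mathbf x\rangle-h_i(\mathbf y)$. Let $G$, $H$, and $\overline P$ be the averages of the $g_i$, $h_i$, and $P_i$. The network must solve

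$$\mathbf P:\quad\min_{\mathbf x\in\mathbb R^{p_x}}\max_{\mathbf y\in\mathbb R^{p_y}}\Big\{F(\mathbf x,\mathbf y):=G(\mathbf x)+\langle\mathbf y,\overline P\mathbf x\rangle-H(\mathbf y)\Big\}$$

under the assumptions of [1].

**Assumption 1** (Network)**.** *The weight matrix $W=\{w_{ij}\}$ is primitive and doubly stochastic.*

**Assumption 2** (Costs)**.** *The gradients $\nabla g_i$ and $\nabla h_i$ are Lipschitz with constants $\ell_1$ and $\ell_2$. The average $G$ is convex, and $H$ is $\mu$-strongly convex.*

**Assumption 3** (Coupling)**.** *$\overline P$ has full column rank. Its smallest singular value is denoted by $\sigma>0$.*

The local functions need not be convex, and $W$ need not be symmetric. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm, and set $\|\mathbf v\|_Q^2:=\langle\mathbf v,Q\mathbf v\rangle$. A bar denotes an average over the nodes, and $J:=\frac1n\mathbf 1_n\mathbf 1_n^\top$.

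## 3. ALGORITHM DEVELOPMENT

In **GT-GDA**, node $i$ keeps an iterate $\mathbf z_i^k=(\mathbf x_i^k,\mathbf y_i^k)$, an estimate $P_i^k$ of $\overline P$, and trackers $\mathbf q_i^k,\mathbf t_i^k$ of the two partial gradients. To treat descent and ascent together, let $\mathbf u_i^k:=(\mathbf q_i^k,-\mathbf t_i^k)$ and $D:=\operatorname{diag}(\alpha I_{p_x},\beta I_{p_y})$, where $\alpha,\beta>0$ are the step-sizes. For $\mathbf z=(\mathbf x,\mathbf y)$, define

$$T_i^k(\mathbf z):=\begin{bmatrix}\nabla g_i(\mathbf x)+(P_i^k)^\top\mathbf y\\ \nabla h_i(\mathbf y)-P_i^k\mathbf x\end{bmatrix},\qquad T(\mathbf z):=\begin{bmatrix}\nabla G(\mathbf x)+\overline P^\top\mathbf y\\ \nabla H(\mathbf y)-\overline P\mathbf x\end{bmatrix}.$$

Since $F$ is convex-concave, its saddle-points are the zeros of $T$.

**Algorithm 1** (**GT-GDA** [1])**.** Start from any $\mathbf z_i^0$, with $P_i^0=P_i$ and $\mathbf u_i^0=T_i^0(\mathbf z_i^0)$. For $k\ge0$, set

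$$\begin{aligned}P_i^{k+1}&=\textstyle\sum_j w_{ij}P_j^k,\\ \mathbf z_i^{k+1}&=\textstyle\sum_j w_{ij}\big(\mathbf z_j^k-D\mathbf u_j^k\big),\\ \mathbf u_i^{k+1}&=\textstyle\sum_j w_{ij}\big(\mathbf u_j^k+T_j^{k+1}(\mathbf z_j^{k+1})-T_j^k(\mathbf z_j^k)\big).\end{aligned}\tag{1}$$

The matrices $P_i^k$ are convex combinations of $P_1,\dots,P_n$, and their average is always $\overline P$. Hence $\frac1n\sum_iT_i^k=T$, and all these maps are Lipschitz with constant $L:=\max\{\ell_1,\ell_2\}+\max_i\|P_i\|_2$. Averaging (1) over the nodes and using induction gives the usual tracking identities

$$\overline{\mathbf z}^{k+1}=\overline{\mathbf z}^k-D\overline{\mathbf u}^k,\qquad\overline{\mathbf u}^k=\tfrac1n\textstyle\sum_iT_i^k(\mathbf z_i^k).\tag{2}$$

## 4. MAIN RESULTS AND CONVERGENCE ANALYSIS

**Theorem 1.** *Under Assumptions 1–3, $F$ has a unique saddle-point $\mathbf z^*$. For every $\kappa\ge1$, there are $\beta_0,\theta>0$ such that, whenever $0<\beta\le\beta_0$ and $0<\alpha\le\kappa\beta$, we have $\theta\alpha<1$ and every run of **GT-GDA** satisfies*

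$$\max_i\|\mathbf z_i^k-\mathbf z^*\|^2\le C(1-\theta\alpha)^k,\qquad k\ge0,$$

*with $C$ independent of $k$. The constants $\beta_0,\theta$ depend only on $\kappa,L,\mu,\sigma,W$.*

In [1], "small enough" step-sizes means that $\beta$ is small and $\alpha/\beta$ lies between a positive constant and $\mu^2/(\Omega\sigma_M^2)$, where $\Omega>1$ and $\sigma_M\ge\max_i\|P_i\|_2$; see Lemma 1 there. Taking $\kappa=\max\{1,\mu^2/\sigma_M^2\}$ therefore recovers [1, Theorem 1].

We fix $\kappa\ge1$ and assume throughout this section that $0<\beta\le1$ and $0<\alpha\le\kappa\beta$, so that $D\preceq\kappa\beta I$. The symbol $O(a)$ denotes a quantity whose norm is at most $a$ times a constant depending only on $\kappa,L,\mu,\sigma,W$. In particular, the constant does not depend on $\alpha$, $\beta$, $k$, or the initial point.

The first lemma does not involve the network.

**Lemma 1.** *Let $\varepsilon:=\mu\sigma^2/(4\kappa^2L^4)$, $c:=\varepsilon\sigma^2/2$, and*

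$$Q:=D^{-1}-\frac\varepsilon\beta\begin{bmatrix}0&\overline P^\top\\ \overline P&0\end{bmatrix}.$$

*Then $\frac12D^{-1}\preceq Q\preceq2D^{-1}$, $\|QD\|_2\le2$, and for all $\mathbf z,\mathbf z'$,*

$$\big\langle\mathbf z-\mathbf z',\,QD\,(T(\mathbf z)-T(\mathbf z'))\big\rangle\ge c\|\mathbf z-\mathbf z'\|^2.\tag{3}$$

*Moreover, $T$ has exactly one zero $\mathbf z^*$.*

*Proof.* Since $\mu,\sigma,\|\overline P\|_2\le L$, we have $\|Q-D^{-1}\|_2\le1/(4\kappa\beta)$. Together with $D\preceq\kappa\beta I$, this gives the bounds on $Q$ and $QD$.

Write $\mathbf d=(\mathbf d_x,\mathbf d_y):=\mathbf z-\mathbf z'$ and $T(\mathbf z)-T(\mathbf z')=(\mathbf a,\ \mathbf b-\overline P\mathbf d_x)$, where $\mathbf b$ is the increment of $\nabla H$. Then $\|\mathbf a\|\le L\|\mathbf d\|$ and $\|\mathbf b\|\le L\|\mathbf d_y\|$. The coupling terms cancel in $\langle\mathbf d,T(\mathbf z)-T(\mathbf z')\rangle$, so this product is at least $\mu\|\mathbf d_y\|^2$ by Assumption 2. The left side of (3) is thus at least

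$$\begin{aligned}&\mu\|\mathbf d_y\|^2+\varepsilon\|\overline P\mathbf d_x\|^2-\varepsilon\langle\overline P\mathbf d_x,\mathbf b\rangle-\varepsilon\tfrac\alpha\beta\langle\overline P^\top\mathbf d_y,\mathbf a\rangle\\ &\qquad\ge\mu\|\mathbf d_y\|^2+2c\|\mathbf d_x\|^2-2\varepsilon\kappa L^2\|\mathbf d_y\|\|\mathbf d\|\\ &\qquad\ge\tfrac\mu2\|\mathbf d_y\|^2+2c\|\mathbf d_x\|^2-c\|\mathbf d\|^2\ \ge\ c\|\mathbf d\|^2.\end{aligned}$$

The last line uses Young's inequality with $2\varepsilon^2\kappa^2L^4/\mu=c$, and then $\mu/2\ge2c$.

By (3), the map $\mathbf z\mapsto\mathbf z-\frac c{4L^2}QD\,T(\mathbf z)$ has squared Lipschitz constant at most $1-\frac{c^2}{4L^2}$. It has a unique fixed point by Banach's theorem. Since $QD$ is invertible, this is the unique zero of $T$. □

Let $S^k$ be the matrix whose $i$-th row lists everything stored at node $i$, scaled as

$$\big(\ \mathbf z_i^k,\ \ \sqrt\beta\,\mathbf u_i^k,\ \ \|\mathbf z^*\|\operatorname{vec}P_i^k\ \big).$$

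We use two error quantities:

(i) the optimality gap $\mathbf d^k:=\overline{\mathbf z}^k-\mathbf z^*$;

(ii) the disagreement $E^k:=(I-J)S^k$.

Their total size is $r_k:=(\|\mathbf d^k\|^2+\|E^k\|^2)^{1/2}$. In (1), the trackers act on the iterates with a gain of order $\beta$, and the iterates act on the trackers with a gain of order one. The scaling makes both gains of order $\sqrt\beta$, as the next lemma shows.

**Lemma 2.** *Let $A:=W-J$. For all $k\ge0$,*

$$\|\overline{\mathbf u}^k-T(\overline{\mathbf z}^k)\|\le L\|E^k\|,\qquad\overline{\mathbf u}^k=O(r_k),\tag{4}$$

$$E^{k+1}=AE^k+O(\sqrt\beta\,r_k).\tag{5}$$

*Proof.* By (2), $\overline{\mathbf u}^k-T(\overline{\mathbf z}^k)=\frac1n\sum_i\big(T_i^k(\mathbf z_i^k)-T_i^k(\overline{\mathbf z}^k)\big)$. This gives the first bound in (4). The second follows because $\|T(\overline{\mathbf z}^k)\|\le L\|\mathbf d^k\|$.

The vectors $\mathbf z_i^k-\mathbf z^*$ and $\sqrt\beta\,\mathbf u_i^k$ lie within $\|E^k\|$ of their averages, so both are $O(r_k)$. Hence $D\mathbf u_i^k=O(\sqrt\beta\,r_k)$, and (1) gives $\mathbf z_i^{k+1}-\mathbf z^*=O(r_k)$. Inserting $T_i^{k+1}(\mathbf z^*)$ and $T_i^k(\mathbf z^*)$, we get

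$$\|T_i^{k+1}(\mathbf z_i^{k+1})-T_i^k(\mathbf z_i^k)\|\le L\|\mathbf z_i^{k+1}-\mathbf z^*\|+\|P_i^{k+1}-P_i^k\|\|\mathbf z^*\|+L\|\mathbf z^*-\mathbf z_i^k\|.\tag{6}$$

The middle term is at most $2\|E^k\|$, since $P_i^{k+1}-P_i^k=\sum_jw_{ij}(P_j^k-P_i^k)$. So (6) is $O(r_k)$, and the three updates in (1) together read

$$S^{k+1}=WS^k+O(\sqrt\beta\,r_k).$$

Multiplying by $I-J$ and using $(I-J)W=A(I-J)$ gives (5). □

***Proof of Theorem 1.*** Lemma 1 gives the unique saddle-point. By Assumption 1 and the Perron–Frobenius theorem, $A$ has spectral radius less than one. The classical Lyapunov function $N(X):=\sum_{j\ge0}\|A^jX\|^2$ is therefore a quadratic form with

$$\|X\|^2\le N(X)=O(\|X\|^2),\qquad N(AX)=N(X)-\|X\|^2.$$

Substituting (5) into $N$ gives

$$N(E^{k+1})=N(E^k)-\|E^k\|^2+O(\sqrt\beta\,r_k^2).\tag{7}$$

Next, $\mathbf d^{k+1}=\mathbf d^k-D\overline{\mathbf u}^k$ by (2). Lemma 1 with $\mathbf z=\overline{\mathbf z}^k$ and $\mathbf z'=\mathbf z^*$, the bounds (4), and Young's inequality give

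$$\begin{aligned}\|\mathbf d^{k+1}\|_Q^2&=\|\mathbf d^k\|_Q^2-2\langle\mathbf d^k,QD\overline{\mathbf u}^k\rangle+\|D\overline{\mathbf u}^k\|_Q^2\\ &\le\|\mathbf d^k\|_Q^2-2c\|\mathbf d^k\|^2+4L\|\mathbf d^k\|\|E^k\|+2\kappa\beta\|\overline{\mathbf u}^k\|^2\\ &\le\|\mathbf d^k\|_Q^2-c\|\mathbf d^k\|^2+\tfrac{4L^2}c\|E^k\|^2+O(\beta r_k^2).\end{aligned}\tag{8}$$

Define $V_k:=\|\mathbf d^k\|_Q^2+(c+4L^2/c)\,N(E^k)$. By (7) and (8),

$$V_{k+1}\le V_k-c\,r_k^2+O(\sqrt\beta\,r_k^2)\le V_k-\tfrac c2\,r_k^2$$

for all $\beta\le\beta_0$, where $\beta_0\in(0,1]$ depends only on $\kappa,L,\mu,\sigma,W$.

Finally, $\frac1{2\kappa}I\preceq Q\preceq\frac{2\kappa}\alpha I$ and $\alpha\le\kappa$, so $r_k^2=O(V_k)$ and $\alpha V_k=O(r_k^2)$. Thus $V_{k+1}\le(1-\theta\alpha)V_k$ for a constant $\theta\in(0,1/\kappa)$. Since $\|\mathbf z_i^k-\mathbf z^*\|^2\le2r_k^2=O(V_k)$, the proof is complete. □

**Remark 1** (No exchange of coupling matrices)**.** Suppose each node evaluates its gradients with its own $P_i$ in place of $P_i^k$. This variant is called **GT-GDA-Lite** in [2]. Theorem 1 holds for it too: delete the third block of $S^k$ and the middle term of (6), and nothing else changes. The arXiv version of [2] guarantees exact convergence of this variant for identical $P_i$ or quadratic costs, and otherwise only convergence to a neighborhood of $\mathbf z^*$.

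## 5. AN EXAMPLE ON THE STEP-SIZES

Both [1] and Theorem 1 bound $\alpha$ in terms of $\beta$. In this section, we show that some such restriction is needed: convergence can fail inside every square $0<\alpha,\beta\le\beta_0$.

Take $n=3$ and $p_x=p_y=2$. Identify $\mathbb R^2$ with $\mathbb C$, write $x^\dagger$ for the complex conjugate, and let $\omega:=e^{2\pi\mathrm i/3}$. With node indices taken modulo 3, set

$$g_j(x)=\tfrac12\operatorname{Re}(\omega^{-j}x^2),\quad h_j(y)=\tfrac12|y|^2,\quad P_j=I,\quad w_{jj}=\tfrac23,\quad w_{j,j-1}=\tfrac13.$$

Then $\nabla g_j(x)=\omega^jx^\dagger$ and $G=0$, and Assumptions 1–3 hold.

**Proposition 1.** *For this problem, fix any $\alpha\in(0,\frac12]$. For all sufficiently small $\beta>0$, some run of **GT-GDA** has unbounded iterates.*

*Proof.* Consider the network states $x_j=\xi_1+\omega^j\xi_3^\dagger$, $y_j=\xi_2+\omega^j\xi_4^\dagger$ with $\xi\in\mathbb C^4$. Mixing, the step-sizes, and the local operators preserve this subspace. They act on $\xi$, respectively, by

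$$\mathsf W=\operatorname{diag}(1,1,\lambda,\lambda),\qquad\mathsf D=\operatorname{diag}(\alpha,\beta,\alpha,\beta),\qquad\mathsf T=\begin{bmatrix}0&1&1&0\\-1&1&0&0\\1&0&0&1\\0&0&-1&1\end{bmatrix}.$$

Here $\lambda:=(2+\omega)/3$ satisfies $|\lambda|=|1-\lambda|=1/\sqrt3$ and $\lambda^2/(1-\lambda)^2=\omega$.

Let $\beta\le\frac12$, and suppose that the iterates $\xi^k$ are bounded for every $\xi^0$. The trackers are then bounded too, because $\mathsf{WD}$ is invertible. For $|s|>1$, put $Z:=\sum_{k\ge0}s^{-k}\xi^k$, and let $U$ be the corresponding series for the trackers. By (1),

$$(sI-\mathsf W)Z+\mathsf{WD}U=s\xi^0,\qquad(sI-\mathsf W)U=(s-1)\mathsf{WT}Z+s(I-\mathsf W)\mathsf T\xi^0.$$

Eliminating $U$ gives $\Lambda(s)Z=sR(s)\xi^0$, where

$$\Lambda(s):=(sI-\mathsf W)^2+(s-1)\mathsf W^2\mathsf{DT},\qquad R(s):=sI-\mathsf W-\mathsf W(I-\mathsf W)\mathsf{DT}.$$

The first two rows of $\mathsf W(I-\mathsf W)\mathsf{DT}$ vanish, and the other two have absolute sums at most $\frac13<|s-\lambda|$. So $R(s)$ is strictly diagonally dominant and hence invertible. Since $\xi^0$ is arbitrary, $\Lambda(s)$ must be invertible for every $|s|>1$.

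Now write $\beta=b^2$ with $b>0$, $s=1+bv$, and $\chi:=(s-\lambda)^2/\lambda^2$. Eliminating $\xi_2$ and $\xi_4$ from $\Lambda(s)\xi=0$ shows that $\Lambda(s)$ is singular whenever

$$\Big(1+\frac\alpha{v(v+b)}\Big)\Big(\chi+\frac{\alpha b^4v^2}{\chi+b^3v}\Big)=\alpha^2\tag{9}$$

holds with nonzero denominators. At $b=0$, equation (9) becomes $1+\alpha/v^2=\alpha^2\omega$, that is, $v^2=\alpha/(\alpha^2\omega-1)$. This number is not real, so there is a simple root with positive real part. By the implicit function theorem, (9) has a root with $\operatorname{Re}v>0$ for all small $b>0$. Then $|s|>1$ and $\Lambda(s)$ is singular, a contradiction. □

## 6. CONCLUSION

We proved the linear convergence of **GT-GDA** under its original assumptions by adding two estimates. One is for the network average, in a metric with a cross term. The other is for the disagreement of all stored variables at once. The argument covers any bounded range of ratios $\alpha/\beta$ and shows that the coupling matrices need not be communicated. The three-node example shows that the theorem fails if the step-sizes are left entirely unrelated.
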